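# Iterative Value-Aware Model Learning at the Full-Sample Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Value-Aware Model Learning (IterVAML) fits a new transition model at each of the $K$ iterations of a planner. Its performance guarantee allows an arbitrary bounded value function space, but requires fresh data at every iteration. With $N$ transitions in total and model entropy of order $u^{-2\alpha}$ at resolution $u$, its estimation error is therefore $(K/N)^{1/(2+2\alpha)}$.

This paper gives a model learner that reduces this error to $N^{-1/(2+2\alpha)}+(K/N)^{1/\max\{2,1+2\alpha\}}$, up to logarithmic factors. The leading term is the error of a single regression on all the data. The approximation error keeps its coefficient of one, the value function space remains arbitrary, the model space need not be convex, and every $\alpha>0$ is allowed. A lower bound shows that the leading term of the resulting policy guarantee is optimal in both the sample size and the horizon, up to logarithmic factors.

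## 1 Introduction

A value-based planner uses a transition model only to compute expectations of value functions. IterVAML [Farahmand, 2018] exploits this by fitting, at each step of approximate value iteration, a model that predicts the current value function. Its main theorem has two unusual strengths. Different value functions may be served by different models, so no single model has to be close to the environment. Moreover, the cost of model learning does not depend on the capacity of the value function space.

The price is sample splitting. Each value function depends on the data used to compute it, so the analysis discards those data before the next iteration. The number of iterations is of the order of the horizon $H=1/(1-\gamma)$, and splitting multiplies the sample complexity by the same factor. Standard analyses of data reuse avoid this factor by uniform convergence over value functions [Munos and Szepesvári, 2008, Chen and Jiang, 2019, Xie and Jiang, 2020], which gives up the second strength. Farahmand [2018, Appendix D] suggests that the fresh-data requirement can be relaxed.

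We remove this factor from the leading term and keep both strengths. Our algorithm writes the value-aware loss as a sum of increments across resolutions, and estimates each increment on reusable data assigned to that resolution (Section 3). Large increments reveal little about their data. Small increments reveal more, but their size limits the harm.

We prove an oracle inequality for all iterations at once (Theorem 1), a performance bound (Theorem 4), and a lower bound (Theorem 5). The table gives the resulting number of transitions for performance loss $\epsilon\le H$. It assumes unit rewards, bounded concentrability, no model approximation error, and a planning error of no larger order than the model error. Logarithms are omitted.

| Result | Transitions |
|---|---|
| Farahmand [2018], Theorem 3 | $H\,(H^3/\epsilon)^{2+2\alpha}$ |
| The same, with the policy of Scherrer and Lesner [2012] | $H\,(H^2/\epsilon)^{2+2\alpha}$ |
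| This paper | $(H^2/\epsilon)^{2+2\alpha}+H\,(H^2/\epsilon)^2$ |
| This paper, if $\alpha\ge1/2$ or density ratios are bounded | $(H^2/\epsilon)^{2+2\alpha}$ |
| Lower bound, for $\epsilon\le c(\alpha)H$ | $(H^2/\epsilon)^{2+2\alpha}$ |

Appendix C discusses related work and the origins of our techniques.

## 2 Background on Iterative VAML

Consider a discounted Markov decision process (MDP) with state space $\mathcal X$, finite action space $\mathcal A$, unknown kernel $\mathcal P^*$, and discount factor $\gamma<1$. The reward $r$ is known and $|r|\le R_{\max}$. For $z=(x,a)$, write
$$\mathcal PV(z)=\int\mathcal P(dx'|z)V(x'),\qquad T^*_{\mathcal P}Q=r+\gamma\mathcal P\max_aQ .$$
We are given a model space $\mathcal M$ and a space $\mathcal F$ of action-value functions bounded by $V_{\max}$. Let $\mathcal F^+=\{\max_aQ(\cdot,a):Q\in\mathcal F\}$. State-action pairs are sampled from $\nu$, and $\|\cdot\|$ denotes the $L_2(\nu)$-norm. As in the original analysis, we assume measurability wherever it is needed.

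Starting from $\hat Q_0\in\mathcal F$, iteration $k$ fits a model $\hat{\mathcal P}^{(k+1)}\in\mathcal M$ to $\hat V_k=\max_a\hat Q_k$. A planner then returns $\hat Q_{k+1}\in\mathcal F$. The model and planning errors are
$$e_k=(\mathcal P^*-\hat{\mathcal P}^{(k+1)})\hat V_k,\qquad \varepsilon_k=T^*_{\hat{\mathcal P}^{(k+1)}}\hat Q_k-\hat Q_{k+1}.$$
Let $\pi_k$ be greedy with respect to $\hat Q_k$. For an initial state-action distribution $\rho$ and $p\in\{2,\infty\}$, define
$$c_p(j)=\sup_{\sigma_1,\dots,\sigma_j}\left\|\frac{d\rho\mathcal P^{*\sigma_1}\cdots\mathcal P^{*\sigma_j}}{d\nu}\right\|_{p,\nu}.$$
The supremum is over policies, and is infinite if a density does not exist. Set
$$\bar C=(1-\gamma)^2\sum_{j\ge1}j\gamma^{j-1}c_2(j),\qquad C_p=(1-\gamma)\sum_{j\ge1}\gamma^{j-1}c_p(j).$$

Theorem 2 of Farahmand [2018] states that, if $V_{\max}\le R_{\max}/(1-\gamma)$, any such sequence satisfies
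$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\Big[\bar C\max_{k<K}\big(\|\varepsilon_k\|+\gamma\|e_k\|\big)+2\gamma^KR_{\max}\Big].\tag{1}$$
Theorem 3 of that paper considers a convex, compact $\mathcal M$ with entropy of order $(R/u)^{2\alpha}$, where $\alpha<1$. For least squares on $N/K$ fresh transitions per iteration, it replaces $\|e_k\|$ in (1) by
$$e_{\rm app}+\tilde O\Big(V_{\max}\big(KR^{2\alpha}/N\big)^{\frac1{2+2\alpha}}\Big),\qquad e_{\rm app}=\sup_{V\in\mathcal F^+}\inf_{\mathcal P\in\mathcal M}\|(\mathcal P-\mathcal P^*)V\|.\tag{2}$$
This is the result we improve.

## 3 Chained Iterative VAML

Our target rate is
$$\xi=\Big(\frac{R^{2\alpha}}N\Big)^{\frac1{2+2\alpha}}+\Big(\frac{KR^{2\alpha}}N\Big)^{\frac1{\max\{2,\,1+2\alpha\}}}.\tag{3}$$
Let $\tau$ be the power of two in $[\xi,2\xi)$, and let $\mathcal T=\{1,\frac12,\dots,\tau\}$ be the set of scales.

Half of the data is divided into $K$ *pilot blocks* of size $n=\lfloor N/(2K)\rfloor$. The other half is divided equally among $|\mathcal T|$ *cascades*, one per scale, which serve all iterations. If $\xi>1$ or a block would be empty, we output arbitrary models.

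A cascade, constructed in Appendix B.2, repeatedly receives a list of functions and estimates their means. Suppose that each list has at most $e^d$ functions bounded by $b$, and that each round influences later rounds only through one of $e^d$ labels. Over $T$ rounds, the error on a function $q$ is then
$$\tilde O\big(\|q\|_2\sqrt{d/N}+bTd/N\big).$$

Applying this directly to the squared losses of a $\tau$-net gains nothing. The second term would be $K\tau^{-2\alpha}/N$, exactly the squared error of sample splitting. We need a decomposition in which $b$ is small whenever $d$ is large.

For $V\in\mathcal F^+$, let $\mathcal H_V=\{\mathcal PV/V_{\max}:\mathcal P\in\mathcal M\}$. At iteration $k$, write
$$\mathcal H=\mathcal H_{\hat V_k},\qquad Y=\hat V_k(X')/V_{\max},\qquad f^*=\mathcal P^*\hat V_k/V_{\max}.$$
For $t\in\mathcal T$, let $\mathcal G_t\subset\mathcal H$ be a smallest $t$-cover in the maximum norm on the state-action pairs of pilot block $k$. Assign to every $f\in\mathcal H$ an element $g_t=g_t[f]\in\mathcal G_t$ that covers it. We call $(g_1,g_{1/2},\dots,g_t)$ the *$t$-name* of $f$.

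Given a centre $h$ with values in $[-1,1]$, define a path from $h$ towards $f$ by $f_2=h$ and
$$f_t=f_{2t}+\operatorname{sign}(g_t-f_{2t})\min\big\{12t,\ (|g_t-f_{2t}|-3t)_+\big\},\qquad t\in\mathcal T.\tag{4}$$
At each point, this moves by at most $12t$ towards the interval $[g_t-3t,g_t+3t]$. It never passes $g_t$, so the path stays in $[-1,1]$. The loss increment
$$q_t[f]=(f_t(Z)-Y)^2-(f_{2t}(Z)-Y)^2$$
depends on $f$ only through its $t$-name, and satisfies
$$|q_t[f]|\le4|f_t-f_{2t}|\le48t.\tag{5}$$

**Algorithm 1: Chained IterVAML**

For $k=0,\dots,K-1$:

1. Build the covers $\mathcal G_t$. For every $\tau$-name that occurs, fix one representative in $\mathcal H$ and a model that realizes it. Fix an order on the representatives. Set $h=0$.
2. Repeat $I=\lceil\log_2N\rceil$ times:
   - For each $t$, send the increments $q_t[f]$, listed by $t$-name, to cascade $t$. Receive estimates $\hat q_t[f]$.
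   - Replace $h$ by the first representative that minimizes $\widehat{\mathcal E}(f)=\sum_{t\in\mathcal T}\hat q_t[f]$.
3. Let $\hat{\mathcal P}^{(k+1)}$ be the model that realizes $h$, and obtain $\hat Q_{k+1}\in\mathcal F$ from the planner.

The choices in step 1 depend only on $\hat V_k$ and pilot block $k$. The planner may use the models and value functions computed so far, pilot blocks $0,\dots,k$, and independent randomness. It is otherwise arbitrary. In particular, it can be the regression step of IterVAML run on the current pilot block.

## 4 Theoretical Analysis of Chained Iterative VAML

Section 4.1 bounds the model errors. Section 4.2 turns these bounds into a policy guarantee, and Section 4.3 shows that its leading term is optimal. The notation $\lesssim$ hides constants that depend only on $\alpha$. We fix $\delta\in(0,1/3]$ and write $\Lambda=\log(N/\delta)$.

### 4.1 Error Analysis for All Iterations

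**Assumption A1 (Samples)** We have $N$ independent transitions $(Z_i,X_i')$, with $Z_i\sim\nu$ and $X_i'\sim\mathcal P^*(\cdot|Z_i)$.

This is the union of the $K$ datasets of the original analysis. The model learner does not need to know $\nu$.

**Assumption A2 (Model Space)** There are known $\alpha>0$ and $R\ge1$ such that, for every $V\in\mathcal F^+$, every $u>0$, and every finite sequence $z_{1:s}$,
$$\log\mathcal N\big(u,\mathcal H_V,L_2(z_{1:s})\big)\le(R/u)^{2\alpha}.$$

Here $\mathcal N$ is the covering number. The entropy condition of Farahmand [2018] implies this one by Proposition 11 of its extended version, after absorbing a constant into $R$. We drop convexity, compactness, and the restriction $\alpha<1$. The condition concerns each $\mathcal H_V$ separately, and their union may have infinite entropy.

**Assumption A3 (Value Function Space)** The functions in $\mathcal F$ are bounded by $V_{\max}\le R_{\max}/(1-\gamma)$.

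**Theorem 1.** *Under Assumptions A1–A3, there is a constant $c(\alpha)$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $k<K$,*
$$\|e_k\|\le\inf_{\mathcal P\in\mathcal M}\|(\mathcal P-\mathcal P^*)\hat V_k\|+c(\alpha)V_{\max}\Lambda^4\xi .$$

*Proof.* Since $\|e_k\|\le2V_{\max}$, we may assume that $\Lambda^4\xi$ is below a small constant. Then $K/N\le\xi^2$, all blocks are nonempty, and $|\mathcal T|\lesssim\Lambda$.

Put $d_t=\Lambda^2(R/t)^{2\alpha}$. For $\xi\le t\le1$, definition (3) gives
$$d_t/N\le\Lambda^2\xi^2,\qquad Ktd_t/N\le\Lambda^2\xi^2.\tag{6}$$
For the second inequality, bound $t^{1-2\alpha}$ by $1$ when $\alpha\le1/2$, and by $\xi^{1-2\alpha}$ otherwise.

**Step 1: The paths approximate their targets.** The function $\hat V_k$ is independent of pilot block $k$. By Lemma 6 and a union bound, with probability at least $1-\delta/2$, for all $k$, $t$, and $f\in\mathcal H$,
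$$\nu\big(|g_t[f]-f|>3t\big)\lesssim Kd_t/N.\tag{7}$$

Fix $f$ and a centre $h$. Let $s(z)$ be the largest $t\in\mathcal T$ for which $|g_t(z)-f(z)|>3t$, or $\tau$ if there is none. By (6) and (7),
$$\|s\|^2\lesssim\tau^2+\sum_tt^2Kd_t/N\lesssim\Lambda^3\xi^2.\tag{8}$$

Consider a point $z$ and a scale $t>s(z)$. We claim that, at $z$, the value $f_t$ lies between $f_{2t}$ and $f$, and $|f_t-f|\le6t$. By induction $|f_{2t}-f|\le12t$, the initial case being $|h-f|\le2$. The interval $[g_t-3t,g_t+3t]$ contains $f$, so its distance from $f_{2t}$ is at most $12t$. Hence (4) is the projection onto this interval, which proves the claim.

The steps at scales $t\le s(z)$ have total length at most $24s(z)$. Therefore, pointwise,
$$|f_\tau-f|\le36s,\qquad |f_t-f_{2t}|\le|f-h|+12s\quad\text{for all }t\in\mathcal T.\tag{9}$$

**Step 2: Each cascade passes on only a short label.** Fix $t$. Let $\Omega$ consist of the pilot blocks, the samples of all other cascades, and the planner's randomness. It is independent of the samples of cascade $t$. A round is one repetition of step 2 of the algorithm, and its label is the $t$-name of the selected representative.

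Representatives with the same $t$-name have the same value of $\hat q_t$. Given the label, the selected representative is therefore the first minimizer of $\sum_{u\ne t}\hat q_u$ among those with that name. It can be recovered without consulting cascade $t$.

By induction over rounds, the state of the algorithm outside cascade $t$ at the start of a round is a function of $\Omega$ and the earlier labels. This is the feedback condition of Lemma 7. By Lemma 6, the logarithm of the number of $t$-names is $\lesssim\sum_{u\ge t}d_u\lesssim d_t$.

**Step 3: The estimated loss is accurate.** Apply Lemma 7 to each cascade with failure probability $\delta/(2|\mathcal T|)$. Its parameters satisfy
$$b=48t,\qquad T=KI\lesssim K\Lambda,\qquad L\lesssim\Lambda,\qquad m\gtrsim N/\Lambda^2,\qquad D\lesssim d_t.$$
By (5) and (6), with probability at least $1-\delta/2$, in every round and for all $t$ and $f$,
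$$\big|\hat q_t[f]-\mathbb Eq_t[f]\big|\lesssim\Lambda^3\xi\,\|f_t-f_{2t}\|+\Lambda^6\xi^2.$$
The expectation is over a fresh transition. Since $\mathbb E[Y|Z]=f^*(Z)$, these expectations telescope to $\|f_\tau-f^*\|^2-\|h-f^*\|^2$.

Sum over $t$ and use (8) and (9). For $\zeta=c'(\alpha)\Lambda^4\xi$ with $c'(\alpha)\ge1$ large enough, every $f\in\mathcal H$ satisfies
$$\|f_\tau-f\|\le\zeta,\qquad\Big|\widehat{\mathcal E}(f)-\|f_\tau-f^*\|^2+\|h-f^*\|^2\Big|\le\zeta\|f-h\|+\zeta^2.\tag{10}$$

**Step 4: Recentring contracts the excess error.** Fix $f\in\mathcal H$ and put $\beta=\|f-f^*\|$. Suppose that the current centre satisfies $\|h-f^*\|\le\beta+\omega$, with $\omega\ge0$. Let $h'$ be the next centre and put $y=\|h'-f^*\|$.

Because $\widehat{\mathcal E}$ depends only on the $\tau$-name, $\widehat{\mathcal E}(h')\le\widehat{\mathcal E}(f)$. Applying (10) to $h'$ and $f$ gives
$$(y-\zeta)_+^2\le(\beta+\zeta)^2+\zeta(y+\beta+\omega)+\zeta(2\beta+\omega)+2\zeta^2.$$
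The left side is at least $y^2-2\zeta y$. Completing squares yields
$$(y-\tfrac32\zeta)^2\le(\beta+\tfrac52\zeta)^2+2\zeta\omega,$$
and hence
$$y\le\beta+4\zeta+\sqrt{2\zeta\omega}\le\beta+5\zeta+\omega/2.$$
Initially we can take $\omega=1$. After $I$ rounds, the error is at most $\beta+10\zeta+1/N\le\beta+11\zeta$. Take the infimum over $f$ and multiply by $V_{\max}$. $\square$

The first term of $\xi$ is smaller than the estimation term in (2) by the factor $K^{1/(2+2\alpha)}$. The second still contains $K$, but has a strictly faster rate in $N$. For $\alpha\le1/2$, it is the parametric rate on a single pilot block.

The second term can be reduced further if the error is measured in $L_1(\nu)$. Let $\xi_1$ be defined as in (3), with second exponent $1/(1+2\alpha)$.

**Proposition 2.** *Under Assumptions A1–A3, there is a model learner, for the same planners, such that with probability at least $1-\delta$, for all $k<K$,*
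$$\|e_k\|_{1,\nu}\le3\inf_{\mathcal P\in\mathcal M}\|(\mathcal P-\mathcal P^*)\hat V_k\|_{1,\nu}+c(\alpha)V_{\max}\Lambda^4\xi_1.$$

*Proof.* Again we may assume that $\Lambda^4\xi_1$ is small. Use the single scale $t=\xi_1$ and one cascade with $\max\{K,2\}$ rounds. At iteration $k$, submit the functions
$$\operatorname{sign}(g(Z)-g'(Z))\,(f(Z)-Y),\qquad f,g,g'\in\mathcal G_t.$$
Let $\Psi(f)$ be the largest absolute estimate over $g,g'$. Output a model realizing a minimizer $\hat f$ of $\Psi$. The label is the index of $\hat f$.

We have $d_t/N\le\Lambda^2\xi_1^2$ and $Kd_t/N\le\Lambda^2\xi_1$. By Lemma 7, with probability at least $1-\delta/2$, all estimates have error at most some $\zeta\lesssim\Lambda^4\xi_1$. For $g\in\mathcal G_t$, we then have $\Psi(\hat f)\le\Psi(g)\le\|g-f^*\|_{1,\nu}+\zeta$. Testing with $\operatorname{sign}(\hat f-g)$ gives
$$\|\hat f-g\|_{1,\nu}\le\Psi(\hat f)+\zeta+\|g-f^*\|_{1,\nu}\le2\|g-f^*\|_{1,\nu}+2\zeta.$$
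On the event (7), every $f\in\mathcal H$ satisfies $\|g_t[f]-f\|_{1,\nu}\lesssim t+Kd_t/N\lesssim\Lambda^2\xi_1$. The triangle inequality finishes the proof. $\square$

### 4.2 Error Propagation

Theorem 1 can be inserted directly into (1). A further horizon factor is saved by the policy $\bar\pi$ that follows $\pi_K,\pi_{K-1},\dots,\pi_1$ in this order and then acts arbitrarily. This device is due to Scherrer and Lesner [2012]. We include the version for our norms for completeness.

**Proposition 3.** *Under Assumption A3, for $(p,p')=(2,2)$ or $(\infty,1)$,*
$$\|Q^*-Q^{\bar\pi}\|_{1,\rho}\le\frac{2\gamma}{1-\gamma}\Big[C_p\max_{k<K}\|\varepsilon_k+\gamma e_k\|_{p',\nu}+2\gamma^KR_{\max}\Big].$$

*Proof.* With $\Delta_k=\varepsilon_k+\gamma e_k$, we have $\hat Q_{k+1}=r+\gamma\mathcal P^*\hat V_k-\Delta_k$. Consider the trajectory $Z_j=(X_j,A_j)$ of any policy, with $Z_0\sim\rho$. For $1\le j\le K$,
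$$\mathbb E\hat V_{K+1-j}(X_j)\ge\mathbb E\big[r(Z_j)+\gamma\hat V_{K-j}(X_{j+1})-\Delta_{K-j}(Z_j)\big],$$
with equality under $\bar\pi$. Multiplying by $\gamma^j$ and summing gives
$$\sum_{j=1}^K\gamma^j\mathbb Er(Z_j)\le\gamma\mathbb E\hat V_K(X_1)+\sum_{j=1}^K\gamma^j\mathbb E\Delta_{K-j}(Z_j)-\gamma^{K+1}\mathbb E\hat V_0(X_{K+1}).$$
Subtract the equality for $\bar\pi$ from the inequality for an optimal policy. The terms involving $X_1$ cancel, because its law does not depend on the policy. Hölder's inequality bounds $|\mathbb E\Delta_{K-j}(Z_j)|$ by $c_p(j)\|\Delta_{K-j}\|_{p',\nu}$. For each policy, the terminal term and the rewards after time $K$ each contribute at most $\gamma^{K+1}R_{\max}/(1-\gamma)$. $\square$

Our main result follows.

**Theorem 4.** *Suppose that Assumptions A1–A3 hold. Run Algorithm 1 and set*
$$E=\max_{k<K}\|\varepsilon_k\|+\gamma\big(e_{\rm app}+c(\alpha)V_{\max}\Lambda^4\xi\big).$$
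*With probability at least $1-\delta$, for every $\rho$,*
$$\|Q^*-Q^{\pi_K}\|_{1,\rho}\le\frac{2\gamma}{(1-\gamma)^2}\big[\bar CE+2\gamma^KR_{\max}\big],$$
$$\|Q^*-Q^{\bar\pi}\|_{1,\rho}\le\frac{2\gamma}{1-\gamma}\big[C_2E+2\gamma^KR_{\max}\big].$$

*Proof.* Since $\hat V_k\in\mathcal F^+$, the infimum in Theorem 1 is at most $e_{\rm app}$. Apply (1) and Proposition 3. $\square$

The first inequality is the bound of Farahmand [2018, Theorem 3] with only the estimation term changed. The second is never larger than the first, because $C_2\le\bar C/(1-\gamma)$.

Take $K=\lceil H\log N\rceil$, so that $\gamma^K\le1/N$. The leading statistical term for $\bar\pi$ is
$$\tilde O\Big(C_2HV_{\max}\big(R^{2\alpha}/N\big)^{\frac1{2+2\alpha}}\Big).\tag{11}$$
This term is below $V_{\max}$ only if $N/R^{2\alpha}\gtrsim H^{2+2\alpha}$. Comparing the two terms of (3) gives three cases, up to logarithms.

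- If $\alpha\ge1/2$, then (11) dominates throughout that range.
- If $\alpha<1/2$, it dominates once $N/R^{2\alpha}\ge H^{1+1/\alpha}$.
- If $C_\infty$ is finite, Propositions 2 and 3 give the statistical term (11), with $C_\infty$ in place of $C_2$, throughout that range for every $\alpha>0$.

### 4.3 A Lower Bound

Xi and Xie [2026] obtain the optimal horizon dependence for a class of two value functions by hiding the exit rates of states. We combine their construction with Assouad's method to obtain a bound for nonparametric model spaces.

**Theorem 5.** *Let $\gamma\ge1/2$, $R\ge1$, and $N\ge R^{2\alpha}H^{2+2\alpha}$. There are distributions $\nu,\rho$, a convex compact $\mathcal M$, a space $\mathcal F$, and a finite family of MDPs with a common reward function such that:*

1. *Every MDP in the family satisfies A2 and A3 with $R_{\max}=1$ and $V_{\max}=H$. It also satisfies $e_{\rm app}=0$, $T^*_{\mathcal P^*}\mathcal F\subset\mathcal F$, and $c_\infty(j)\le8$ for all $j$.*
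2. *For any learner that uses $N$ transitions and outputs a possibly non-stationary policy $\pi$, some MDP in the family has*
$$\mathbb E\|Q^*-Q^\pi\|_{1,\rho}\gtrsim H^2\big(R^{2\alpha}/N\big)^{\frac1{2+2\alpha}}.$$

*Proof.* Choose $c_\alpha$ such that $\log\lceil y\rceil\le c_\alpha y^{2\alpha}$ for all $y>0$. Set
$$t=\kappa(R^{2\alpha}/N)^{1/(2+2\alpha)},\qquad v=\lfloor(R/t)^{2\alpha}/c_\alpha\rfloor.$$
For a small enough $\kappa=\kappa(\alpha)$, we have $t\le1/(4H)$, $v\ge1$, and $Nt^2/v\le1/16$.

The actions are $\pm1$. There are two absorbing states $x_\pm$ with rewards $\pm1$, and $v$ groups of $U$ ordinary states with reward $-\gamma tH$. Group $i$ has a sign $\theta_i$. Each ordinary state is either slow, with exit rate $p=1/H$, or fast, with $p=1/2$. Under action $a$, a state in group $i$ stays in place with probability $1-p$ and moves to $x_\pm$ with probability $(p\pm a\theta_it)/2$.

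Let $\rho$ be uniform on ordinary state-action pairs. Let $\nu$ give mass $1/4$ to each absorbing state and spread the rest uniformly over ordinary states, with uniform actions. All relevant density ratios are at most $8$.

Let $\mathcal F=\{Q_\theta:\theta\in\{\pm1\}^v\}$, where $Q_\theta=\pm H$ at $x_\pm$ and $Q_\theta=\gamma tH(a\theta_i-1)$ on group $i$. All these functions have the same maximum $V$ over actions, and $V$ vanishes on ordinary states. Thus $\mathcal P^*V=a\theta_itH$ on group $i$, and $T^*_{\mathcal P^*}Q_{\theta'}=Q_\theta=Q^*$ for every $\theta'$.

For $w\in[-1,1]^v$, let $\mathcal P_w$ keep $x_\pm$ absorbing and move group $i$ to $x_\pm$ with probability $(1\pm aw_it)/2$. These kernels form $\mathcal M$. Since $\mathcal P_\theta V=\mathcal P^*V$, we have $e_{\rm app}=0$. A grid on $w$ bounds the entropy at resolution $u$ by $v\log\lceil t/u\rceil\le(R/u)^{2\alpha}$. This proves the first claim.

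Now draw all signs and state types independently and uniformly. Except with probability $(N+1)^2/U$, no ordinary state occurs twice among the $N$ sampled starting states and the initial evaluation state. Up to this total variation error, the data are therefore independent transitions with the average exit rate $\bar p\ge1/4$, and the type of the evaluation state is an independent fair coin.

In this experiment, flipping $\theta_i$ changes the law of the data by a Kullback–Leibler divergence of
$$\frac N{2v}\,t\log\frac{\bar p+t}{\bar p-t}\le\frac{8Nt^2}v\le\frac12.$$
By Pinsker's inequality, any guess of $\theta_i$ is wrong with probability at least $1/4$.

Consider the action that $\pi$ takes at time $j$ if the process has not yet moved. For large $U$, the probability that the initial state is slow and this action differs from its sign is at least $1/9$. A slow state is still occupied at time $j$ with probability $\gamma^j$, whatever the actions, and a wrong action has gap $2\gamma tH$. The average loss is consequently at least
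$$\frac{2\gamma tH}9\sum_{j\ge1}\gamma^{2j}\ge\frac{tH^2}{72}.\qquad\square$$

The bound holds even when $\nu$ is known. In that case, whenever $T^*_{\mathcal P^*}\mathcal F\subset\mathcal F$, a planner that projects onto $\mathcal F$ in $L_2(\nu)$ has $\|\varepsilon_k\|\le\gamma\|e_k\|$, and likewise in $L_1(\nu)$. Thus (11) is the minimax rate for such problems with $e_{\rm app}=0$ and bounded concentrability, up to logarithms, in the three cases listed above.

## 5 Conclusion

The number of planning iterations need not appear in the leading statistical term of value-aware model learning, even when the value function space is arbitrary and the model space is misspecified. With a non-stationary policy, the resulting term is optimal in the sample size and the horizon, up to logarithms.

The result is statistical: our learner searches over covers and is not computationally efficient. It also has larger logarithmic factors than (2). As in the original theorem, the planning error remains an explicit term, and we have not optimized the dependence on concentrability. For $\alpha<1/2$ with only $C_2$ bounded, we do not know whether the second term of (3) is necessary.

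## A Background Definitions and Results

A function class *$u$-shatters* $z_{1:s}$ if there are levels $l_1,\dots,l_s$ such that, for every $\sigma\in\{\pm1\}^s$, some member $f$ satisfies $\sigma_i(f(z_i)-l_i)\ge u$ for all $i$. We use the following result of Alon et al. [1997]; see also Anthony and Bartlett [1999, Theorem 12.8].

**Fact.** There is an absolute constant $c$ with the following property. Let $u\in(0,1]$, and suppose that a class of $[-1,1]$-valued functions cannot $(u/c)$-shatter more than $v$ points. Then, on any $s$ points, the class contains a $u$-cover of itself in the maximum norm whose log-cardinality is at most $c(v+1)\log^2(cs/u)$.

We also need two elementary inequalities. Let $\mu_m$ be the empirical measure of $m$ independent samples from $\mu$. For a fixed bounded $W$ and a fixed $q$ with $|q|\le1$, each of the following holds with probability at least $1-e^{-x}$:
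$$(\mu_m-\mu)W-\tfrac12\mu_mW^2\le2(1+\|W\|_\infty)\,x/m,\tag{12}$$
$$\mu_mq^2\le2\mu q^2+x/m.\tag{13}$$
For (12), take $\lambda=1/(2+2\|W\|_\infty)$. The inequality $e^{y-y^2}\le1+y$, valid for $y\ge-1/2$, gives $\mu e^{\lambda W-\lambda^2W^2}\le e^{\lambda\mu W}$. Apply Markov's inequality to the product over the sample, and use $\lambda\le1/2$. For (13), argue in the same way from $\mu e^{q^2}\le e^{2\mu q^2}$.

## B Auxiliary Results

### B.1 Covers Built on a Pilot Block

**Lemma 6.** *Let $\mathcal H$ be a fixed class of $[-1,1]$-valued functions satisfying the entropy bound in A2. Let $N^{-1/2}\le t\le1$ and $d_t=\Lambda^2(R/t)^{2\alpha}$.*

1. *On any sequence of at most $N$ points, $\mathcal H$ contains a $t/2$-cover in the maximum norm of log-cardinality $\lesssim d_t$.*
2. *Draw $n\le N/2$ independent points from $\nu$. With probability at least $1-\delta'$, every pair $f,g\in\mathcal H$ with $|f-g|\le t$ on these points satisfies*
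$$\nu(|f-g|>3t)\lesssim\big(d_t+\log(1/\delta')\big)/n.$$

*Proof.* Suppose that $s$ points are $u$-shattered. The Varshamov–Gilbert bound gives at least $e^{s/8}$ sign patterns that differ pairwise in more than $s/4$ positions. The corresponding functions are more than $u$ apart in the empirical $L_2$-norm. Hence $s\le8(2R/u)^{2\alpha}$, and the Fact gives the first claim.

For the second, let $p\ge8/n$. Suppose that some pair is within $t$ on the sample but has $\nu(|f-g|>3t)>p$. With probability at least $1/2$, an independent sample of size $n$ contains at least $pn/2$ points at which $|f-g|>3t$.

Take a $t/2$-cover on the combined $2n$ points. Some pair in this cover differs by at most $2t$ throughout the first sample, and by more than $2t$ on at least $pn/2$ points of the second. Under independent random swaps of corresponding points, this has probability at most $2^{-pn/2}$ for each fixed pair. The original event therefore has probability at most $2e^{O(d_t)}2^{-pn/2}$. Solving for $p$ proves the claim. $\square$

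### B.2 A Cascade of Reweighted Samples

Let $T\ge2$ and $L=\lceil\log_2T\rceil+2$. A cascade holds $L$ independent blocks, each with $m$ independent samples from $\mu$. In each of $T$ rounds, it receives a list of at most $e^d$ functions bounded by $b$ and returns estimates of their means.

The interaction satisfies the *feedback condition* if there are a random element $\Omega$, independent of the blocks, and labels $\lambda_1,\dots,\lambda_T\in\{1,\dots,\lfloor e^d\rfloor\}$ such that:

- the list in round $j$ is a function of $\Omega$ and $\lambda_1,\dots,\lambda_{j-1}$;
- $\lambda_j$ is a function of the same variables and the estimates returned in round $j$.

**Lemma 7.** *There are absolute constants $c,c_1$ and a cascade with the following property. Put $D=d+c_1\log(2Tm/\delta')$. Under the feedback condition, with probability at least $1-\delta'$, every submitted function $q$ and its estimate $\hat q$ satisfy*
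$$|\hat q-\mu q|\le cL\Big(\|q\|_{2,\mu}\sqrt{D/m}+bTD/m\Big).$$

*Proof.* By scaling, assume that $b=1$.

**Construction.** Block $\ell$ has empirical measure $\mu_\ell$ and keeps a function $W_\ell$, initially zero. Define
$$\hat\mu_\ell q=\mu_\ell[(1-W_\ell)q],\qquad\vartheta=12D/m.$$
A *violation at level $\ell<L$* is a function $u=\pm\eta q$, with $q$ in the current list and $\eta$ a power of two in $[1/m,1]$, such that
$$\hat\mu_\ell u-\hat\mu_{\ell+1}u>(\mu_\ell+\mu_{\ell+1})u^2+\vartheta(1+T\eta).\tag{14}$$
While a violation exists, take the first one in a fixed order and update
$$W_\ell\leftarrow W_\ell+u,\qquad W_{\ell+1}\leftarrow W_{\ell+1}-u/2.$$
Then return $\hat q=\hat\mu_1q$ for each listed $q$. The functions $W_\ell$ persist across rounds. To ensure termination, at most $T$ updates are made in the entire run.

**Replaying the run without one block.** Fix a block $\ell$. For each update that changes $W_\ell$, make a *record* containing its round, its serial number among all updates, its level, the index of $q$, the step $\eta$, and the sign. If $\ell=1$, also record each label together with its round. For large enough $c_1$, the number $G\ge Te^d$ of possible records satisfies $Ge^{-D}\le\delta'/(8L)$.

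Given $\Omega$ and the other blocks, any sequence of records defines a *replay* that never reads block $\ell$. At each step, perform the recorded update for the current round and serial number, if there is one. Otherwise perform the first violation at a level that does not involve block $\ell$. If there is neither, end the round and compute its label, or read the label from the records when $\ell=1$. Respect the limit on updates, and stop if an instruction is missing or invalid.

By the feedback condition, the replay of the true records up to any time agrees with the true run up to that time. Its final $W_\ell$ equals the true $W_\ell$ at that time. For a fixed sequence of records, all functions in the replay are independent of block $\ell$. Consequently, with probability at least $1-\delta'$, the following statements hold simultaneously.

**(a)** For every $\ell$ and every sequence of $j\ge0$ records, the final $W_\ell$ of the replay satisfies
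$$\Phi_\ell:=(\mu_\ell-\mu)W_\ell-\tfrac12\mu_\ell W_\ell^2\le2(1+\|W_\ell\|_\infty)\,jD/m.$$
For $j=0$, both sides vanish. By (12), the failure probability is at most $L\sum_{j\ge1}(Ge^{-D})^j\le\delta'/4$.

**(b)** For every $\ell$, each function submitted in a replay with at most $2T$ records satisfies
$$\mu_\ell q^2\le2\mu q^2+(2T+1)D/m.$$
By (13), the failure probability is at most $2L(Ge^{-D})^{2T+1}\le\delta'/4$.

**(c)** Each function submitted in the replay for block $L$ with no records satisfies
$$|\mu_Lq-\mu q|\le\sqrt{2\mu q^2D/m}+2D/m.$$
By Bernstein's inequality, the failure probability is at most $2Ge^{-D}\le\delta'/4$.

**No update reaches the last block.** Let $M_\ell$ count the updates at level $\ell$, and let $S_\ell$ be the sum of their steps $\eta$. Put
$$B=\sum_{\ell<L}2^\ell M_\ell,\qquad S=\sum_{\ell<L}2^\ell S_\ell,\qquad\Phi=\sum_{\ell\le L}2^\ell\Phi_\ell,$$
where all sums start at $\ell=1$.

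Adding a function $w$ to $W_\ell$ changes $\Phi_\ell$ by $\hat\mu_\ell w-\mu w-\frac12\mu_\ell w^2$. In an update at level $\ell$, the two terms involving the unknown $\mu$ cancel. The change in $\Phi$ is
$$2^\ell\Big(\hat\mu_\ell u-\hat\mu_{\ell+1}u-\tfrac12\mu_\ell u^2-\tfrac14\mu_{\ell+1}u^2\Big)\ge2^\ell\vartheta(1+T\eta),$$
by (14). Therefore
$$\Phi\ge\frac{12D}m(B+TS).\tag{15}$$

Suppose that $B$ exceeds $T$, and consider the first update at which this happens. There have then been at most $T/2+1\le T$ updates. Use the conventions $M_0=T$ and $S_0=M_L=S_L=0$. Block $\ell$ has at most $M_{\ell-1}+M_\ell\le2T$ records, and $\|W_\ell\|_\infty\le S_{\ell-1}+S_\ell$. By (a),
$$\Phi\le\frac{2D}m\sum_{\ell=1}^L2^\ell\big[M_{\ell-1}+M_\ell+2T(S_{\ell-1}+S_\ell)\big]=\frac{2D}m(2T+3B+6TS).$$
Together with (15), this gives $B\le2T/3$, a contradiction.

Thus $B\le T$ throughout, and the limit on updates is never reached. Since $2^{L-1}>T$, there is no update at level $L-1$. Block $L$ has no records, so $\hat\mu_L=\mu_L$ and (c) applies to the true run.

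**Accuracy.** At the end of a round there is no violation. By (b), for every listed $q$, every $\ell<L$, and every allowed $\eta$,
$$|\hat\mu_\ell q-\hat\mu_{\ell+1}q|\le4\eta\,\mu q^2+\vartheta/\eta+2T\vartheta.$$
Choose $\eta$ within a factor of two of $\min\{1,\sqrt{\vartheta/\mu q^2}\}$. The right side is then at most a constant times $\sqrt{\vartheta\,\mu q^2}+T\vartheta$. Sum over $\ell$ and apply (c). $\square$

## C Comparison with Earlier Work

**Value-aware learning and data reuse.** Value-aware model learning was introduced by Farahmand et al. [2017], and Farahmand [2018] is the closest predecessor of this paper. The single-batch guarantees of Munos and Szepesvári [2008], Chen and Jiang [2019], Xie and Jiang [2020], and Haußmann et al. [2026, Appendix G] depend on the capacity of the value function space, which A2 and A3 do not control. Xi and Xie [2026] settle the horizon dependence for finite value classes. Our contribution is to attain the full-sample rate using the entropy of the model space alone. Proposition 3 and the construction behind Theorem 5 adapt existing arguments, as indicated where they appear.

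**Adaptive data analysis.** Stability methods answer $k$ adaptive scalar queries to accuracy $\epsilon$ with $\tilde O(\sqrt k/\epsilon^2)$ samples [Bassily et al., 2016]. Feldman and Steinke [2017] obtain a similar $\sqrt k$ overhead for general real-valued estimators. The gap between such bounds and the known lower bounds is studied by Lyu and Talwar [2024] and Gribelyuk et al. [2026].

We claim no improvement for scalar queries. Lemma 7 supplies the form we need, with variance-dependent errors and exponentially long lists. Even an additive adaptivity cost of order $\sqrt K\,d/N$, applied to the squared losses of a single net, would leave a power of $K$ in the leading term. It is the decomposition (4), together with the separate label at each scale, that removes it.

**Techniques.** Union bounds over short transcripts and correction by a holdout come from Dwork et al. [2015] and Blum and Hardt [2015]. Reweighting a sample to match auxiliary estimates is calibration in the sense of Deville and Särndal [1992]. Our potential is a perceptron-type argument applied to the offset process of Liang et al. [2015]. Truncating the links of a chain goes back to Ossiander [1987], and chaining is used inside an algorithm by Gaillard and Gerchinovitz [2015]. Covers built on a separate sample appear in Rakhlin et al. [2017], and iterative localization in Koltchinskii and Panchenko [2000]. Proposition 2 uses the minimum-distance method of Yatracos [1985].

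## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
- J.-C. Deville and C.-E. Särndal. Calibration estimators in survey sampling. *JASA*, 1992.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- A.-m. Farahmand. Iterative value-aware model learning. *NeurIPS*, 2018, and its extended version.
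- A.-m. Farahmand, A. Barreto, and D. Nikovski. Value-aware loss function for model-based reinforcement learning. *AISTATS*, 2017.
- V. Feldman and T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.
- P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, and S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- M. Haußmann, M. M. Çelikok, and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.
- V. Koltchinskii and D. Panchenko. Rademacher processes and bounding the risk of function learning. *High Dimensional Probability II*, 2000.
- T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.
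- X. Lyu and K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396, 2024.
- R. Munos and Cs. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 1987.
- A. Rakhlin, K. Sridharan, and A. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.
- B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.
- S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- T. Xie and N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*, 2020.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
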